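# Boundary Effects in Hotelling Markets with Fixed Brand Values: Persistence, Undecidability and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang and Huang analyze an unbounded Hotelling market by letting the companies in a large window compete while all outside prices stay frozen. We ask whether the frozen prices cease to matter as the window grows. Customers are uniform, distance costs are quadratic, and a brand acts as a fixed discount (their case $q=0$). Allowing brand values to differ, we construct a periodic two-feature market in which the frozen prices decide whether a given company survives, however large the window is. We prove that it is undecidable whether the boundary effect on a company in a periodic two-feature market vanishes. We also prove that finding an $\varepsilon$-equilibrium in pure prices in a finite window is PPAD-complete for a constant $\varepsilon$. With equal brand values and any sufficiently large fixed number of features, the boundary effect can still persist, no algorithm approximates it, and the equilibrium problem remains PPAD-complete. The case of two features with equal brand values is left open.

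## 1 Introduction

A competition authority that delimits a market picks a group of products and holds the prices of all others fixed. The hypothetical monopolist test in the 2010 US merger guidelines does so explicitly [16], and an analyst who studies the cafés of one district does the same. One expects that a price set far away has little effect on a company in the middle of the group.

Fang and Huang [9] build this practice into a model. Companies and customers are points of $\mathbb R^K$, whose axes are product features. A customer weighs price, squared distance and brand. The companies in a cube of side $B$ choose their prices, and all other prices are constants. The authors study existence of equilibrium and express each price as market area divided by competition intensity. They do not ask how the outcome depends on the constants. We ask: *does a company's equilibrium market area become independent of the frozen prices as $B\to\infty$, and how large must $B$ be?*

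We work in the most favorable case of their model, in which a brand is a fixed discount. There is then no feedback from market share, profit is unimodal in a company's own price, and a pure equilibrium always exists. With one feature and equal brands, the influence of a frozen price at least halves at each company it passes. With two features and unequal brands, we show that price competition can amplify small price differences and compute with them.

Our contributions are the following.

- With two features and unequal brand values, there is a periodic market in which prices frozen arbitrarily far away decide whether a given company has any customers (Theorem 4).
- In the same setting, it is undecidable whether the boundary effect on a company vanishes (Theorem 4). When it does vanish, no computable rule gives a sufficient window size.
- In the same setting, finding an approximate pure equilibrium in a finite window is PPAD-complete at a constant accuracy (Theorem 5).
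- Extra features can replace brand values. Persistence, undecidability in an approximate form, and PPAD-completeness therefore hold with equal brand values, as assumed in [9], for every sufficiently large fixed $K$ (Theorem 6).

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 contains the main construction. Sections 5 and 6 treat unequal and equal brand values. The lemmas are proved in the appendix.

### 1.1 Notations

Vectors are bold, and $d_{ij}=\|\mathbf x_i-\mathbf x_j\|$. We write $[y]=\min(1,\max(0,y))$. The triangular lattice of unit spacing is $\Lambda$. Its Voronoi cells form the *honeycomb*; each has area $\sqrt3/2$ and side length $1/\sqrt3$.

## 2 Related Work

The model descends from Hotelling [12] and the quadratic version of d'Aspremont, Gabszewicz and Thisse [6]. Its market areas are the cells of a power diagram [1]. Caplin and Nalebuff [2] proved existence of pure price equilibria in multidimensional models of this kind, and Lemma 1 repeats their argument. Cumbul and Virág [4] showed for linear demand that a company on the verge of entry creates kinks, downward sloping best responses and multiple equilibria. We use this limit pricing mechanism. Our addition is a planar arrangement in which it amplifies a signal with almost no effect on the signal's source.

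The hardness results for pricing that we know concern less structured demand. Caragiannis et al. [3] consider finitely many buyer types, where pure equilibria can fail to exist. Hajiaghayi and Shin [11] study the PPAD complexity of mixed equilibria in Bertrand networks. General concave games are PPAD-complete [15], but there the payoff functions are part of the input. In our problem the customers are uniform on the plane, and a company is described by three numbers.

Our reductions start from Pure-Circuit [7] and from Kari's tiling theorem [13]. Daskalakis and Papadimitriou [5] earlier used tilings to prove hardness for games on grids with freely chosen payoff tables. Our wire crossing is an arithmetic version of the classical planar crossover [14]. We know of no earlier result on the persistence or decidability of boundary effects in the present model.

## 3 Model and Preliminaries

A market is a countable set of companies with distinct locations $\mathbf x_i\in\mathbb R^K$ and brand values $\beta_i$. Company $i$ charges $P_i\in[0,1]$. Rescaling turns any other price cap into $1$. Customer $\mathbf x$ faces the aggregate price

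$$P_i\{\mathbf x\}=P_i-\beta_i+\|\mathbf x-\mathbf x_i\|^2 .$$

We call $p_i=P_i-\beta_i$ the *net price*. The *cell* $\mathcal S_i$ is the set of customers for whom $i$ is a cheapest company. Its volume $S_i$ is the market area, and $W_i=P_iS_i$ is the profit. Only differences of brand values matter, so we allow negative ones. Equal brand values give the case $q=0$ of [9]. Unequal values are mentioned in a footnote there.

**Definition 1** (Regular market). A market is *$L$-regular* if $|\beta_i|\le L$ and $d_{ij}\ge1/L$ for all $i\ne j$, and every cube of the grid $L\mathbb Z^K$ contains a company. It is *rational* if its locations and brand values are rational. It is *periodic* if it is invariant under a full-rank lattice of translations.

A rational periodic regular market has a finite description.

**Definition 2** (Equilibrium). Let a finite set $\mathcal N$ of companies be *free*, and let the others be *frozen* at given prices. An *$\varepsilon$-equilibrium* is a price vector at which no free company can gain more than $\varepsilon$ by changing its price. An *equilibrium* is a $0$-equilibrium. The *window* of size $B$ is $\mathcal N=\{i:\|\mathbf x_i\|_\infty\le B/2\}$.

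**Definition 3** (Boundary effect). For a company $o$, let $\Delta_o(B)=\sup S_o-\inf S_o$, taken over all frozen prices and all equilibria for the window of size $B$. The *boundary effect* on $o$ is $\Delta_o=\lim_{B\to\infty}\Delta_o(B)$.

The limit exists because an equilibrium for one window is also an equilibrium for every smaller one.

Let $\boldsymbol\omega_{ij}$ be the unit vector from $\mathbf x_i$ to $\mathbf x_j$. The cell of $i$ is given by

$$\langle\mathbf x-\mathbf x_i,\boldsymbol\omega_{ij}\rangle\le h_{ij}:=\frac{d_{ij}^2+p_j-p_i}{2d_{ij}}\qquad(j\ne i).\tag{1}$$

Among the companies in a direction $\boldsymbol\omega$, the one with the least *offset* $h_{ij}$ is said to *bind*. In the plane, let $d_\omega$ be its distance from $i$, and let $l_\omega\ge0$ be the length of the corresponding side of the cell. Where $S_i>0$, apart from finitely many prices,

$$\frac{\partial W_i}{\partial P_i}=S_i-P_i\gamma_i,\qquad \gamma_i=\sum_\omega\frac{l_\omega}{2d_\omega}.\tag{2}$$

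The number $\gamma_i$ is the competition intensity of [9].

**Lemma 1.** *In an $L$-regular market the following hold, with constants depending only on $K$ and $L$.*

*(a) Each cell lies within a constant distance $r$ of its company. The area $S_i$ depends only on the companies within distance $2r$ and is Lipschitz in their net prices.*

*(b) $W_i$ is log-concave in $P_i$, and an equilibrium exists. If $P^*\in(0,1)$ is a best response with positive profit, then $W_i(sP^*)\le se^{1-s}W_i(P^*)$.*

**Definition 4** (Circuit). A circuit has variables with values in $\{0,1,\bot\}$, each the output of exactly one gate. Cycles are allowed. The values $0,1$ are *Boolean*. The gates impose only these conditions.

- NOT negates a Boolean input.
- NOR outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- PURIFY has two outputs, at least one of them Boolean. Both equal the input if the input is Boolean.

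A *drawing* puts the gates on the square grid and joins them by wires along grid lines. Wires may branch in two and may cross at right angles. A drawing is *acyclic* if it has no directed cycle when crossings are treated as vertices. Every finite circuit has a drawing that can be computed in polynomial time.

We use two known theorems.

**Theorem 1** ([7, Theorem 2.1]). *Finding an assignment that satisfies a finite circuit of NOR and PURIFY gates is PPAD-complete.*

**Theorem 2** ([13]). *Given a finite set $\Sigma$ and a partial map $f:\Sigma^2\to\Sigma$, it is undecidable whether there is a tiling, that is, a map $s:\mathbb Z^2\to\Sigma$ with $s(m,n)=f(s(m-1,n),s(m,n-1))$ everywhere.*

Theorem 2 is the tiling problem for NW-deterministic tile sets, written with a map.

## 4 Market Area and Best Response Analysis

We now build a two-feature market whose best responses perform arithmetic.

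**Definition 5** (Net). A *net* is a set of points of $\Lambda$, called *nodes*. Each node $u$ has

- a label $(b,g)$ with $b\in\{1,2,4\}$ and $g\in\{\frac12,1,2,3,5\}$;
- a *sensor edge* $aa'$, which forms a lattice triangle with $u$;
- a *spare neighbor* $w\in\Lambda$, adjacent to $u$, such that $w$ is not a node and $uw$ is not a sensor edge.

Two nodes may share a sensor edge, but no lattice triangle may contain two different sensor edges. A function $\xi:\Lambda\to\mathbb R$ that vanishes off the nodes *satisfies $u$ within $\eta$* if

$$\big|\,\xi_u-[\,b-g(\xi_a+\xi_{a'})\,]\,\big|\le\eta .\tag{3}$$

Choose a small $\theta>0$ and then a much smaller $\delta>0$. Put $\sigma=\delta^{3/2}$, so that $\delta^2\ll\sigma\ll\delta$. The *ideal market* of a net consists of the companies below. For a node $u$ we write $\lambda=1/(1+4g)\in[\frac1{21},\frac13]$, and $k$ denotes the sensor on its sensor edge.

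| Company | Location | Net price |
|---|---|---|
| relay $u$ | each node | $v_u$, where $P_u=m_u+v_u$ |
| sensor $k$ | midpoint of each sensor edge | $\frac14-\delta+v_k$, where $P_k=\delta+v_k$ |
| filler | each other point of $\Lambda$ | $0$ |
| floor of $u$ | $\mathbf x_u+\theta(\mathbf x_w-\mathbf x_u)$ | $\theta(1-\theta)$ |
| ceiling of $u$ | $\mathbf x_u+\theta^2(\mathbf x_w-\mathbf x_u)$ | $\theta^2(1-\theta^2)+(1-\theta)\sigma$ |
| trigger of $u$ | $\lambda\mathbf x_u+(1-\lambda)\mathbf x_k$ | $\frac34\lambda(1-\lambda)+(1-\lambda)(\frac14-\delta)+\lambda b\sigma$ |

Relays and sensors are *active*. Their brand values are $m_u$, defined below, and $2\delta-\frac14$, and we describe their prices by the deviations $v$. The other companies are *dummies*. For now each dummy is held at price $0$, and its brand value is minus its listed net price. We put $v=0$ for fillers.

The table is designed around the identity

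$$\sum_{\mathbf y}\alpha_{\mathbf y}\|\mathbf x-\mathbf y\|^2=\|\mathbf x-\bar{\mathbf y}\|^2+\sum_{\mathbf y}\alpha_{\mathbf y}\|\mathbf y-\bar{\mathbf y}\|^2,\tag{4}$$

valid for convex combinations $\bar{\mathbf y}=\sum\alpha_{\mathbf y}\mathbf y$. For the trigger $t$ of $u$ it gives

$$P_t\{\mathbf x\}=\lambda P_u\{\mathbf x\}+(1-\lambda)P_k\{\mathbf x\}+\lambda(T_u-v_u),\qquad T_u:=b\sigma-4g\,v_k .\tag{5}$$

So the trigger enters between $u$ and $k$ exactly when $v_u>T_u$. Seen from $u$, the offsets of $w$, the floor and the ceiling are

$$\frac12-\frac{v_u}2,\qquad \frac12-\frac{v_u}{2\theta},\qquad \frac12+\frac{(1-\theta)\sigma-v_u}{2\theta^2}.\tag{6}$$

The least of these is the first for $v_u<0$, the second for $0<v_u<\sigma$, and the third for $v_u>\sigma$.

The *reference state* is obtained by setting $\sigma$ and all deviations to zero in the table. There the aggregate price of a floor or ceiling is a proper convex combination of those of $u$ and $w$. That of a trigger is a proper convex combination of those of $u$ and $k$. These companies therefore have no area.

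By (1), each sensor then has a rectangle of width $2\delta$ and length $\ell=(1+2\delta)/\sqrt3$ around the honeycomb edge between $a$ and $a'$. These honeycomb edges are pairwise disjoint by Definition 5. Each relay and filler keeps the rest of its hexagon. In particular, $u$ and $k$ share a side of length $2\delta$, and $d_{uk}=\sqrt3/2$.

Let $S_u^0$ and $\gamma_u^0$ be the area and intensity of $u$ in this state. In $\gamma_u^0$ we use the distance to the company across each side, except that the side facing $w$ is counted at distance $\theta$. Entry of the trigger raises the intensity by

$$J_u=\frac{2\delta}{\sqrt3}\Big(\frac1{1-\lambda}-1\Big)=\frac{\delta}{2\sqrt3\,g}.$$

We set

$$m_u=\frac{S_u^0}{\gamma_u^0+J_u/2}.\tag{7}$$

Since $\theta\gamma_u^0\to1/(2\sqrt3)$ as $\theta,\delta\to0$, we may assume $2\theta\le m_u\le4\theta$.

**Lemma 2.** *Let $\theta$ be small enough, and let $\delta$ be small enough given $\theta$. The following hold in the ideal market of every net, with constants independent of the net.*

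*(a) Whatever the other active companies charge, the best response of a relay has $0\le v_u\le\sigma$.*

*(b) If all relays within distance $4$ of a sensor have $|v|\le2\sigma$, its best response is $v_k=\frac14(v_a+v_{a'})+O(\delta^2)$.*

*(c) If all other active companies within distance $4$ of a relay have $|v|\le2\sigma$, its best response is $v_u=\sigma[T_u/\sigma]$.*

*(d) If in (c) also $|v_u|\le2\sigma$ and $v_u-T_u\ge\sigma/2$, then the trigger of $u$ undercuts all other companies by $\kappa$ on a disc of radius $\kappa$, where $\kappa=\kappa(\theta,\delta)>0$.*

*The best responses in (a)–(c) earn at least $\delta^2$.*

A sensor serves a thin strip, so its price follows the two long sides and hardly reacts to the ends. A relay charges the highest price that keeps its trigger out, within the limits set by its floor and ceiling. Together they realize (3) for $\xi=v/\sigma$. All these prices lie far below the cap.

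The model has no companies held at price zero, so we create them by Bertrand competition. In the *real market*, each dummy $j$ becomes an ordinary company and receives a *copy* at $\mathbf x_j+(\tau^2,0)$ with brand value $\beta_j-\tau$. Call a company *settled* if it is free, or is a frozen active company with $|v|\le\sigma$, or is a dummy or copy frozen at price $0$.

**Lemma 3.** *Let $\tau$ be small and $\varepsilon\le\tau$. Consider an $\varepsilon$-equilibrium of the real market and a free active company $i$. If all companies within distance $5$ of $i$ are settled, then $P_i$ is an $O(\sqrt\tau)$-best response in the ideal market to the same active prices.*

## 5 Market Equilibrium with Unequal Brand Values

### 5.1 Markets that simulate circuits

We read a number $\xi_u$ as $0$ if it is at most $\frac1{10}$, as $1$ if it is at least $\frac9{10}$, and as $\bot$ otherwise.

**Lemma 4.** *There is an absolute $\eta>0$ with the following property. A finite or doubly periodic drawn circuit can be converted in polynomial time into a finite or periodic net, with a node representing each variable, such that:*

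*(a) Each gate holds as soon as $\xi$ satisfies a certain finite set of nodes within $\eta$. For a NOT gate, the output node has label $(2,3)$, and $\xi_a+\xi_{a'}$ then reads as the gate's input whenever that input is Boolean.*

*(b) If the drawing is acyclic, each Boolean solution is represented by some $\xi^*$ that satisfies all nodes exactly. Suppose $\xi=\xi^*$ outside a finite set, and each node $u$ either is satisfied within $\eta$ or has $|\xi_u-\xi_u^*|\le\eta$. Then $\xi$ represents the same solution.*

**Theorem 3.** *There are constants $L,\varepsilon,c>0$ with the following property. A finite or doubly periodic drawn circuit can be converted in polynomial time into a rational $L$-regular two-feature market, periodic in the second case. Each variable is read from the price of one company, and:*

*(a) If a certain finite set of companies associated with a gate is free, the gate holds in every $\varepsilon$-equilibrium, whatever the frozen prices. For a finite circuit, all these sets lie in a window of polynomial size.*

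*(b) Each NOT gate has a company $o$ such that, in the situation of (a), input $0$ implies $S_o=0$ and input $1$ implies $S_o\ge c$.*

*(c) If the drawing is acyclic, then for every Boolean solution and every finite $\mathcal N$ there are frozen prices under which every $\varepsilon$-equilibrium represents that solution.*

*Proof.* Take the real market of the net of Lemma 4. Choose $\theta,\delta,\tau,\varepsilon$ in this order, independently of the circuit, and put $\xi_u=v_u/\sigma$.

Suppose all companies within distance $15$ of a relay $u$ are settled. By Lemma 3 and Lemma 1(b), for small $\tau$ a free active company within distance $8$ of $u$ charges within $\delta^2$ of its ideal best response, provided that response earns at least $\delta^2$. We apply this three times.

First, Lemma 2(a) gives $|v|\le2\sigma$ for all relays within distance $8$ of $u$. Next, Lemma 2(b) gives the same bound for all sensors within distance $4$. Finally, Lemma 2(c) applies to $u$. Thus

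$$v_k=\tfrac14(v_a+v_{a'})+O(\delta^2)\ \text{ if $k$ is free},\qquad v_u=\sigma[T_u/\sigma]+O(\delta^2)\ \text{ if $u$ is free}.\tag{8}$$

If both are free, $\xi$ satisfies $u$ within $O(\sqrt\delta)\le\eta$. Lemma 4(a) now proves (a).

For (b), let $u$ be the output node of the gate and let $o$ be its trigger. Input $0$ gives $T_u\ge1.6\sigma$, hence $T_u-v_u\ge\sigma/2$. By (5), every customer then finds $u$ or $k$ cheaper than $o$ by at least $\lambda\sigma/2$, even if $P_o=0$. So $S_o=0$.

Input $1$ gives $T_u\le-0.6\sigma$, hence $v_u-T_u\ge\sigma/2$. By charging $\tau/2$, company $o$ would beat its copy and win the disc of Lemma 2(d). Therefore $S_o\ge W_o\ge\pi\kappa^2\tau/2-\varepsilon$, which is a positive constant for small $\varepsilon$.

For (c), freeze dummies and copies at $0$, relays at $v_u=\sigma\xi_u^*$, and sensors at $v_k=\sigma(\xi_a^*+\xi_{a'}^*)/4$. Every company is then settled. By (8), a free relay with a free sensor is satisfied within $\eta$, and every other relay has $|\xi_u-\xi_u^*|\le\eta$. Apply Lemma 4(b).

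It remains to make the data rational. Take $\theta,\sqrt\delta,\tau$ rational. The numerator and denominator of (7) are rational multiples of $\sqrt3$, so all brand values are rational. Stretch the vertical axis by a factor $\mu$ close to $1$ with $\mu\sqrt3$ rational. Areas are local and continuous in the relative locations, and only finitely many local arrangements occur. Hence all areas change uniformly by as little as we wish, and the conclusions hold with $\varepsilon$ and $c$ halved. The conclusion $S_o=0$ is preserved because it follows from a fixed positive price gap on a bounded set. ∎

### 5.2 The boundary effect

Say that *the boundary controls $o$* if, for every sufficiently large window, some frozen prices give $S_o=0$ in all equilibria and other frozen prices give $S_o\ge c$ in all equilibria. Then $\Delta_o\ge c$.

Say that $o$ is *excluded* if, for every sufficiently large window, $S_o=0$ for all frozen prices and all equilibria. Then $\Delta_o=0$.

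**Theorem 4.** *Let $L,c$ be as in Theorem 3. Among rational periodic $L$-regular two-feature markets:*

*(a) there is one in which the boundary controls some company;*

*(b) no algorithm decides, given a market and a company $o$, whether $\Delta_o=0$. This holds even under the promise that $o$ is either excluded or controlled by the boundary.*

*Proof.* Take $(\Sigma,f)$ as in Theorem 2, and order $\Sigma$. Symbols outside the range of $f$ occur in no tiling and can be deleted repeatedly. We may therefore assume that $f$ is onto and that $\Sigma$ is nonempty.

From NOT and NOR we can build an AND that is $0$ if some input is $0$ and is $1$ if all inputs are $1$. We build OR dually. For each $(m,n)\in\mathbb Z^2$ take a block of gates computing, for $s\in\Sigma$,

$$X_s=\bigvee_{f(s_1,s_2)=s}Y_{s_1}(m-1,n)\wedge Y_{s_2}(m,n-1),\qquad (X_s',X_s'')=\mathrm{PURIFY}(X_s),$$

$$Y_s=X_s'\wedge X_s''\wedge\bigwedge_{s'<s}\big(\neg X_{s'}'\wedge\neg X_{s'}''\big),\qquad Z=\bigvee_sY_s .$$

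Feed $Z$ into a NOT gate. Draw block $(m,n)$ in horizontal band number $m+n$, at a horizontal position proportional to $m-n$. Route the wires periodically, so that they never descend and each horizontal line is used in one direction only. This drawing is acyclic. Apply Theorem 3, and let $o$ be the company of the NOT gate on $Z(0,0)$.

Suppose a tiling exists. Setting $X_s=Y_s=1$ exactly when $s=s(m,n)$ gives a Boolean solution with $Z=1$. Setting all $X_s$ and $Y_s$ to $0$ gives one with $Z=0$. By Theorem 3(b) and (c), the boundary controls $o$. An alphabet with one symbol proves (a).

Suppose no tiling exists. By compactness, for some $M$ the triangle $\{m,n\le0,\ m+n\ge-M\}$ has no labeling consistent with $f$. Take a window so large that all gates of the blocks in this triangle hold.

In each such block at most one $Y_s$ differs from $0$. Indeed, let $s'<s$. One of $X'_{s'},X''_{s'}$ is Boolean. If it is $0$ then $Y_{s'}=0$, and if it is $1$ then $Y_s=0$.

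Label a block by $s$ if $Y_s\ne0$. In that case $X_s\ne0$. If its two predecessors lie in the triangle, they therefore carry labels $s_1,s_2$ with $f(s_1,s_2)=s$. So $Z(0,0)\ne0$ would give a consistent labeling of the whole triangle. Hence $Z(0,0)=0$, and $o$ is excluded. Theorem 2 now proves (b). ∎

This also answers the question of how large the window must be. No computable function of the market and $o$ can return a size $B$ such that $\Delta_o=0$ implies $\Delta_o(B)<c$. Areas are semialgebraic in the prices, and $c$ may be taken rational. The inequality $\Delta_o(B)<c$ is thus decidable by quantifier elimination, so such a function would contradict Theorem 4(b).

### 5.3 Finding an equilibrium

Fix $K,L,\varepsilon$. The problem $\mathrm{PRICE}(K,L,\varepsilon)$ receives a window in a rational $L$-regular market, the list of companies within distance $2r$ of it, and rational frozen prices. It asks for an $\varepsilon$-equilibrium.

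**Lemma 5.** *$\mathrm{PRICE}(K,L,\varepsilon)$ belongs to PPAD for all fixed $K,L$ and $\varepsilon>0$.*

**Theorem 5.** *There are constants $L,\varepsilon>0$ for which $\mathrm{PRICE}(2,L,\varepsilon)$ is PPAD-complete.*

*Proof.* Apply Theorem 3 to a finite circuit, and take the window in its part (a). Every $\varepsilon$-equilibrium yields a satisfying assignment. Now use Theorem 1 and Lemma 5. ∎

For $K=1$ the problem is solvable in polynomial time. Rounding an exact equilibrium shows that a fixed finite price grid contains an $\varepsilon$-equilibrium. Each condition involves boundedly many consecutive companies, so dynamic programming finds one.

## 6 Market Equilibrium with Equal Brand Values

### 6.1 Single-feature (1D) market

For comparison, we record a direct consequence of the first-order condition in [9].

**Proposition 1.** *In an $L$-regular single-feature market with equal brand values, suppose the window contains $n\ge1$ companies on each side of $o$. Then $\Delta_o(B)\le3L\,2^{-n}$.*

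*Proof.* Every free company has positive profit in equilibrium, since a small price wins the customers next to it. Suppose $i$ and both adjacent companies are free, at distances $d_-$ and $d_+$. Then

$$S_i=\frac{d_-+d_+}2+\frac{P_{i-1}-P_i}{2d_-}+\frac{P_{i+1}-P_i}{2d_+},\qquad P_i=\min\Big\{1,\ \frac{d_-d_+}2+\frac{d_+P_{i-1}+d_-P_{i+1}}{2(d_-+d_+)}\Big\}.$$

The price difference between two equilibria at $i$ is thus at most half the larger difference at its neighbors. It is at most $2^{-n}$ at $o$ and at most $2^{1-n}$ next to $o$. The formula for $S_o$ gives the bound. ∎

### 6.2 Many-feature market

A small advantage in each of many features is valued almost identically by most customers. It therefore acts like a brand value.

**Lemma 6.** *Fix $L$ and $\zeta>0$. For every sufficiently large $K$ there are $L',V>0$ with the following property. Each $L$-regular two-feature market has an explicit $L'$-regular lift to $K$ features, in which all brand values are zero. The lift contains a company $\hat\imath$ for each original company $i$. If each $\hat\jmath$ charges $P_j$, then*

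$$|S_{\hat\imath}/V-S_i|\le\zeta\quad\text{for all }i,$$

*whatever the remaining companies charge. Lifting preserves rationality and periodicity.*

**Theorem 6.** *For every sufficiently large fixed $K$ there are $L',\varepsilon',c'>0$ such that the following hold for rational $L'$-regular $K$-feature markets with equal brand values.*

*(a) Some periodic market has a company with $\Delta_o\ge2c'$.*

*(b) No algorithm distinguishes $\Delta_o\le c'$ from $\Delta_o\ge2c'$ in periodic markets.*

*(c) $\mathrm{PRICE}(K,L',\varepsilon')$ is PPAD-complete on these markets.*

*Proof.* Take $L,\varepsilon,c$ from Theorem 3, and lift with $\zeta=\min(\varepsilon/3,c/4)$. Put $\varepsilon'=V\varepsilon/3$ and $c'=Vc/4$.

Profits divided by $V$ are within $\zeta$ of the planar profits. So an $\varepsilon'$-equilibrium of the lift gives an $\varepsilon$-equilibrium in the plane, in which $i$ is free exactly when $\hat\imath$ is. For fixed $K$, a window of polynomial size contains polynomially many companies. The proof of Theorem 5 therefore gives (c).

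The proof of Theorem 4 applies to $\varepsilon$-equilibria and to every finite free set that contains a certain fixed set. If there is no tiling, then $S_{\hat o}\le V\zeta\le c'$ for all large windows. If there is a tiling, one choice of frozen prices forces $S_{\hat o}\le c'$, and another forces $S_{\hat o}\ge V(c-\zeta)\ge3c'$. This proves (a) and (b). ∎

## 7 Conclusion

We asked whether prices frozen outside a large window can be ignored. Our results have three implications. (i) With two features and unequal brands, arbitrarily distant prices can decide a company's survival, although every company competes only with nearby rivals. (ii) No general procedure recognizes when this happens. (iii) Unless every problem in PPAD is solvable in polynomial time, the equilibrium that is guaranteed to exist cannot always be found efficiently, even approximately.

Our markets are carefully designed, and the results say nothing about typical locations. We have not estimated the constants or the dimension needed in Theorem 6, and we have not treated $q>0$. The main open question is whether the boundary effect always vanishes in regular two-feature markets with equal brand values.

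## 8 Appendix

### 8.1 Proof of Lemma 1

Every customer has a company within distance $L\sqrt K$, and net prices differ by at most $2L+1$. So a cheapest company lies within distance $r=(KL^2+2L+2)^{1/2}$. Only boundedly many constraints (1) matter for a cell, and their offsets are Lipschitz in the net prices. This proves (a).

The constraints (1) define a convex set of pairs $(\mathbf x,P_i)$. By the Brunn–Minkowski inequality, $S_i$ is log-concave in $P_i$, and hence so is $W_i$. Continuous quasiconcave payoffs on compact intervals admit a pure equilibrium [10]. At an interior maximum $P^*$, the function $\log S_i$ has supergradient $-1/P^*$. Hence $S_i(sP^*)\le e^{1-s}S_i(P^*)$. ∎

### 8.2 Proof of Lemma 2

In both the ideal and the real market, each customer is within $1/\sqrt3$ of a relay or filler, whose net price is at most $1$. All net prices exceed $-1$. So we may take $r=2$. By log-concavity, it suffices to find where the derivative (2) changes sign.

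**Part (a).** Each company $j$ is located at a convex combination $\sum\alpha_{\mathbf y}\mathbf y$ of the vertices of a lattice triangle. By (4) and the table, at all prices,

$$P_j\{\mathbf x\}\ge\sum_{\mathbf y}\alpha_{\mathbf y}\|\mathbf x-\mathbf y\|^2-4\theta.\tag{9}$$

Unless $j$ is $u$, its floor or its ceiling, the weight on $\mathbf x_u$ is at most $\frac12$ and $d_{uj}\ge\frac12$.

Let $-m_u\le v_u\le2\sigma$. If $\mathbf x$ lies in the hexagon of $u$ at distance $s$ from its boundary, then $\|\mathbf x-\mathbf y\|^2\ge\|\mathbf x-\mathbf x_u\|^2+2s$ for every other lattice point $\mathbf y$. By (9) and (6), the cell of $u$ contains all such points with $s\ge5\theta$.

Conversely, within distance $\theta$ of each lattice neighbor of $u$ there is a filler or floor with net price at most $\theta$. So the cell tends to the hexagon uniformly as $\theta\to0$. We may assume that $0.8\le S_u\le1$ and that the perimeter is at most $4$.

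For $v_u<0$, neither the floor nor the ceiling of $u$ binds. Hence $\gamma_u\le4$, and the derivative is at least $0.8-16\theta>0$.

For $\sigma<v_u\le2\sigma$, consider the points at which $u$ ties with its ceiling and which lie within $\frac1{10}$ of the line $uw$. Their squared distances to $u$ and $w$ differ by $o(1)$ as $\delta\to0$. Their squared distances to all other lattice points are larger by at least $0.3$.

Since $uw$ is not a sensor edge, every company other than $u$, $w$ and the floor and ceiling of $u$ puts weight at least $\frac13$ on those other lattice points. By (9) and (6), the points considered lie in the cell of $u$, and the ceiling binds. Its side has length at least $\frac15$, so

$$P_u\gamma_u\ge2\theta\cdot\frac1{10\theta^2}>1\ge S_u .$$

The derivative is negative, which proves (a). The price $m_u$ earns at least $\theta\ge\delta^2$.

**Estimates near the reference state.** Now fix $\theta$; constants may depend on it. Locations do not depend on $\delta$, and only finitely many local arrangements occur.

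Take a side of the reference cell of an active company. A floor, ceiling or trigger is cheapest only where both companies that it averages are cheapest. Hence the cheapest companies at the midpoint of the side are:

- the two companies with positive area that share the side;
- the floor and ceiling of $u$, if those two are $u$ and its spare neighbor;
- the trigger of $u$, if those two are $u$ and its sensor.

For any other nearby company, the price gap at the midpoint is a positive affine function of $\delta$, taken from a finite list. It is therefore at least $c_0\delta$ for some $c_0>0$.

Restore $\sigma$, and let the nearby deviations satisfy $|v|\le2\sigma$. All offsets move by $O(\sigma)=o(\delta)$. So in the direction of a reference side, the binding company is one of those just listed.

The endpoints of a side are a maximum and a minimum of finitely many linear functions of the offsets. The opposite direction imposes no restriction, because the cell still contains a disc of radius $\delta/2$. Therefore

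$$l_\omega=l_\omega^0+O(\sigma),\qquad S_i=S_i^0+O(\sigma),\tag{10}$$

including in the directions whose reference length $l_\omega^0$ is zero.

**Part (b).** Let $|v_k|\le2\sigma$. Even with the other sensors removed, the cell of $k$ lies within $O(\delta)$ of its honeycomb edge. The other sensors belong to disjoint honeycomb edges. By (4), they are more expensive there by a constant, whatever they charge. We may thus assume that their deviations are zero and use (10).

By (1), the two long sides are at distance $D=2\delta+v_a+v_{a'}-2v_k$ from each other. The cell contains the trapezoid they span and lies in a rectangle of size $D\times(\ell+O(\sigma))$. So $S_k=D(\ell+O(\sigma))$. Both long sides face companies at distance $\frac12$, so $\gamma_k=2\ell+O(\delta)$. Thus

$$\frac{\partial W_k}{\partial P_k}=\ell D-2\ell(\delta+v_k)+O(\delta^2)=\ell\,(v_a+v_{a'}-4v_k)+O(\delta^2).$$

Since $|v_a+v_{a'}|/4\le\sigma$ and $\delta^2=o(\sigma)$, the sign changes within the range considered. This proves (b). The profit is $(2/\sqrt3+o(1))\delta^2\ge\delta^2$.

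**Part (c).** For $0<v_u<\sigma$, the floor binds in the direction of $w$. By (5) and (10),

$$\gamma_u=\gamma_u^0+J_u\mathbf 1_{\{v_u>T_u\}}+O(\sigma).$$

By (7), the derivative is $m_uJ_u/2+O(\sigma)$ for $v_u<T_u$ and $-m_uJ_u/2+O(\sigma)$ for $v_u>T_u$. The term $m_uJ_u$ has order $\delta$ and dominates. Together with (a), this proves (c).

**Part (d).** Consider the point of the segment $\mathbf x_u\mathbf x_k$ at which $u$ and $k$ tie. It is within $O(\sigma)$ of the midpoint of their reference side. By (5), the trigger undercuts both there by at least $\sigma/42$. All other companies are more expensive than $u$ by at least $c_0\delta-O(\sigma)$. Differences of aggregate prices of nearby companies are uniformly Lipschitz in $\mathbf x$, which gives the disc. ∎

### 8.3 Proof of Lemma 3

Let $j$ be a dummy, $j'$ its copy, and $P_j^0\{\mathbf x\}$ the aggregate price of $j$ at price zero. Within distance $3$ of $j$, the aggregate price of $j'$ at price zero exceeds $P^0_j\{\mathbf x\}$ by an amount in $[\frac23\tau,2\tau]$. Farther away, neither company is ever cheapest. Hence, at every price of $i$, its real cell contains its ideal cell. It suffices to show that at the given prices the two cells differ by area $O(\sqrt\tau)$.

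A customer in the difference has $P_j^0\{\mathbf x\}<P_i\{\mathbf x\}$ for one of boundedly many dummies $j$ within distance $4$ of $i$. Those with a gap of at most $2\sqrt\tau$ lie in a strip and have area $O(\sqrt\tau)$. Let $\mathcal E$ be the set of real customers of $i$ with a larger gap. If $j$ or $j'$ is frozen at $0$, then $\mathcal E$ is empty. Otherwise both are free. Charging $\sqrt\tau$ would win all of $\mathcal E$ for $j$, so

$$\sqrt\tau\,|\mathcal E|\le W_j+\varepsilon .$$

It remains to show that $\Pi=W_j+W_{j'}$ is $O(\tau)$. Let $S=S_j+S_{j'}$, and let $\underline P$ be the lower of the two prices. A member of the pair that has customers charges at most $\underline P+2\tau$. So $\Pi\le(\underline P+2\tau)S$, and we are done if $\underline P\le3\tau$.

Otherwise, the member with the smaller profit can charge $\underline P-3\tau$ and win all customers of the pair. Hence $\Pi-5\tau S\le\Pi/2+\varepsilon$, which gives $\Pi\le10\tau S+2\varepsilon=O(\tau)$. ∎

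### 8.4 Proof of Lemma 4

**Gates.** We first build a plane directed graph in which each node computes $[b-g\cdot(\text{sum of its inputs})]$. Call $[1-x]$ a *plain inverter* and $[2-3x]$ a *sharp inverter*.

A wire is a chain of an even number of sharp inverters. A NOT gate is one sharp inverter, and a NOR gate is $[2-3(x+y)]$. For small $\eta$ these behave as required. They return Boolean values with error at most $\eta$, so errors do not accumulate along wires.

The PURIFY gadget computes $y_1=[2-5x]$ and $y_2=[4-5x]$ and applies a sharp inverter to each. If $x$ reads as Boolean, both outputs agree with it. If $x\ge\frac12$ then $y_1=0$, and if $x\le\frac12$ then $y_2=1$. These statements have fixed margins, so they survive errors $O(\eta)$.

The crossing gadget has inputs $x,y\in[0,1]$ and computes

$$z=[1-\tfrac12(x+y)],\qquad y'=[2-2(z+\tfrac x2)]=y,\qquad x'=[2-2(z+\tfrac y2)]=x .$$

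Here $x/2=[1-[1-x/2]]$, and likewise for $y$. The gadget is planar, with $z$ in the middle and $x,y',x',y$ around it in this cyclic order. We insert two plain inverters after $z$ before branching, so that every degree is at most $3$. If all its nodes, including the two input nodes, are satisfied within $\eta$, each signal passes with error $O(\eta)$, whatever the other signal is.

**Embedding.** Identify the square grid with two of the three directions of $\Lambda$. Enlarge the drawing by a constant factor, insert fixed plane drawings of the gadgets, and enlarge again. Then make these local changes.

- Cut off every $60^\circ$ corner of a path.
- At a node with two outputs, reroute the three paths to meet at $120^\circ$.
- At a node $u$ with two inputs, let the incoming paths end at two corners $a,a'$ of a lattice triangle whose third corner is $u$. Let the three paths extend the three sides in cyclic order.
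- Where a parity must change, replace three collinear steps by a four-step detour through the adjacent row.

All new points on the paths become inverters, plain inside gadgets and sharp elsewhere. Parities are chosen to leave the signals unchanged. Gadgets keep bounded size. The subgraph of $\Lambda$ induced by the nodes consists of the arcs and the edges $aa'$. It has maximum degree $3$, and its only triangles are the triangles $aa'u$.

**Sensor edges.** To each node $a$ that has an output we assign an edge $aa'$, which will be the sensor edge of its outputs.

- If $a$ feeds a node with two inputs, let $a'$ be the other input.
- If $a$ has two outputs, let $a'$ be the lattice neighbor between them.
- Otherwise, measure directions at $a$ so that its output lies at $180^\circ$. Its inputs lie either in $\{0^\circ,60^\circ\}$ or in $\{0^\circ,-60^\circ\}$. Take $a'$ at $240^\circ$ or $120^\circ$, respectively.

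In the last two cases $a'$ is not a node, since it would create another triangle. In all cases $aa'$ makes an angle of at least $120^\circ$ with each edge from $a$ to one of its inputs.

Suppose a lattice triangle contained two different sensor edges. The nodes to which they are assigned would be adjacent. They are not the two inputs of one node, so one is an input of the other. This contradicts the angle property.

Finally, each node has at least three lattice neighbors that are not nodes, and at most one of them is joined to it by a sensor edge. So a spare neighbor exists. For a periodic drawing we make all choices periodically.

**Conclusion.** For (a), take the nodes of the gate, of the wires from its input variables, and of the crossing gadgets on those wires.

For (b), the net is acyclic, and a Boolean solution determines $\xi^*$ along all wires and gadgets. Every node with label $(2,3)$ has Boolean inputs under $\xi^*$, and directed paths avoiding such nodes have bounded length. Take the finitely many nodes with $\xi\ne\xi^*$ in topological order. By induction, $|\xi_u-\xi_u^*|$ is at most $\eta$ at nodes with label $(2,3)$ and is $O(\eta)$ at the others. For a small absolute $\eta$, all variables are read correctly. ∎

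### 8.5 Proof of Lemma 5

Profits are Lipschitz by Lemma 1. They are computable in polynomial time, because cells are rational polytopes in fixed dimension. Choose a fixed finite grid $G\subset[0,1]$ on which the best profit is always within $\varepsilon/3$ of the optimum.

Let $F_i(\mathbf P)$ be the weighted mean of the points $s\in G$, with weights

$$\max\Big\{0,\ W_i(s,P_{-i})-\max_{s'\in G}W_i(s',P_{-i})+\frac\varepsilon3\Big\}.$$

The total weight is at least $\varepsilon/3$, so $F$ is a Lipschitz map of $[0,1]^{\mathcal N}$ to itself. By quasiconcavity, $F_i(\mathbf P)$ is a $2\varepsilon/3$-best response. Hence $\mathbf P$ is an $\varepsilon$-equilibrium whenever $\|F(\mathbf P)-\mathbf P\|_\infty$ is below a suitable constant. Finding such a point for a polynomial-time computable Lipschitz map of the cube is in PPAD [8]. ∎

### 8.6 Proof of Lemma 6

Put $n=K-2$, $R=n^2$ and $V=(4R)^n$. Write customers as $(\mathbf x,\mathbf y)\in\mathbb R^2\times\mathbb R^n$. Place $\hat\imath$ at

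$$\Big(\mathbf x_i,\ \big(R+\tfrac{\beta_i}{2Rn}\big)\mathbf 1\Big).$$

Add all images of these companies under the group generated by the reflections in the hyperplanes $y_m\in4R\mathbb Z$, $1\le m\le n$. The result is $L'$-regular for some $L'$ depending on $L$ and $n$. It is rational or periodic when the planar market is.

Let $n$ be large. If a customer is at distance at least $1$ from one of these hyperplanes, then reflecting a company to the customer's side lowers the squared distance by more than $1$. This outweighs any price difference. Hence customers with $\mathbf y\in[1,4R-1]^n$ buy from some $\hat\jmath$, and customers with $\mathbf y\notin[-1,4R+1]^n$ never do. These two boxes differ in volume by $V\cdot O(n/R)$.

Write $\mathbf y=R(\mathbf 1+\mathbf z)$, and let $\bar z$ be the mean coordinate of $\mathbf z$. The aggregate price of $\hat\jmath$ is

$$P_j+\|\mathbf x-\mathbf x_j\|^2-\beta_j\bar z+\frac{\beta_j^2}{4R^2n}+R^2\|\mathbf z\|^2 .$$

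The last term is common to all $j$. So for $\mathbf y$ in the larger box, these companies form a $5L$-regular planar market with brand values $\beta_j\bar z+O(R^{-2})$. By Lemma 1(a), the area of $i$ in that market is bounded and equals $S_i+O(|\bar z-1|+R^{-2})$.

For $\mathbf y$ uniform on $[0,4R]^n$, the coordinates of $\mathbf z$ are independent and uniform on $[-1,3]$. Hence $\mathbb E|\bar z-1|\le\sqrt{4/(3n)}$. Integrating over $\mathbf y$ gives

$$|S_{\hat\imath}/V-S_i|=O(n^{-1/2}),$$

with a constant depending only on $L$. ∎
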